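# On the Number of Venn Regions Needed by Sets with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Sharp Leading Constants for General, Bounded-Width and Tree-Shaped Constraints

## Abstract

Decision procedures for sets with cardinalities avoid enumerating a whole Venn diagram by searching for a model with few nonempty regions. A satisfiable conjunction of $d$ constraints $|b|=c$, with $b$ a set expression and $c$ a constant, is known to have a model with at most $(\frac12+o(1))\,d\log_2 d$ nonempty regions.

We construct constraints that need this many regions. This determines asymptotically the function $N(d)$ of Kuncak and Rinard. The same constant is sharp when, for a fixed $k\ge2$, the constraints just list the sizes of all intersections of at most $k$ sets. For constraints that have a tree decomposition with at most $w$ variables in each bag, the worst case is $(\frac12+o(1))\,d\min(w,\log_2 d)$ as the minimum tends to infinity.

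Finally, we consider i-trees, the polynomial-time class of Marnette, Kuncak and Rinard. A satisfiable i-tree on $n$ sets needs at most $n$ regions. The worst case rises to $(\frac12+o(1))\,n\log_2 n$ if we conjoin two i-trees, or omit any one of the three conditions that define them.

## 1. Introduction

Program analyses use sets to describe typestates and the contents of data structures, and cardinalities to describe their sizes. A model of such a description is determined, up to renaming, by the sizes of its Venn regions. There are exponentially many regions, so it matters how many of them have to be nonempty.

**Sparse models.** Marnette, Kuncak and Rinard [14] reduced quantifier-free Boolean Algebra with Presburger Arithmetic (QFBAPA) to conjunctions of constraints $|b|=c$, which they called CBAC constraints. They gave a PSPACE algorithm, and noted that they knew no satisfiable CBAC constraint without a sparse solution. Kuncak and Rinard [12] then used a theorem of Eisenbrand and Shmonin [8] to show that $O(d\log d)$ regions suffice for $d$ conjuncts, which places QFBAPA in NP.

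The size of their encoding depends on the least sufficient number of regions, $N(d)$. Mitrović, Piskac and Kunčak [16] computed $N(d)$ for $d\le6$, and recorded a gap between linear lower bounds and $O(d\log d)$ upper bounds. The order $d\log d$ can be extracted from work on search problems and integer programming (Section 7). To our knowledge, the leading constant was not known.

**Restricted constraints.** One may hope for sparser models when the constraints are simple. They might mention only pairwise intersections, or be arranged in a tree, like the *i-trees* of [14]. We determine how much such restrictions help. All logarithms are to base 2.

- **General constraints.** We prove $N(d)\ge\frac12d\log d-O(d)$ by an explicit construction. With the known upper bound, this gives $N(d)=(\frac12+o(1))\,d\log d$ (Theorem 1).

- **Bounded width.** For $d$ conjuncts that have a tree decomposition with bags of at most $w$ variables, the worst case is $\frac12d\ell\pm O(d\log\ell)$, where $\ell=\min(w,\lfloor\log d\rfloor)\ge2$ (Theorem 2).

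- **Intersection sizes.** Realizing the sizes of $n$ sets and of their pairwise intersections takes $(\frac12+o(1))\,n^2\log n$ regions in the worst case. We obtain the corresponding sharp bound for $k$-wise intersections, for every fixed $k\geq 2$ (Theorem 3).

- **The boundary of i-trees.** On $n$ sets, the worst case for one i-tree is exactly $n$ regions. For a conjunction of two i-trees it is $(\frac12+o(1))\,n\log n$, as for unrestricted diagrams. The same holds for each of the three relaxations of i-trees considered in [14] (Theorem 4).

These are bounds on models. They limit any procedure that represents a model region by region, but they are not lower bounds on the running time of arbitrary algorithms.

Section 2 gives the definitions. Section 3 builds the system of equations behind the lower bounds, and Sections 4 to 6 apply it to the restricted classes.

## 2. Constraints and Their Regions

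***CBAC constraints.*** Set expressions are built from set variables, the empty set and the universe, using union, intersection and complement. A *CBAC constraint* is a conjunction
$$|b_1|=c_1\ \wedge\ \dots\ \wedge\ |b_d|=c_d,$$
where the $b_i$ are set expressions and $c_i\in\mathbb N$. A model interprets the variables as subsets of a finite, possibly empty, universe.

A *region* is an intersection that contains, for each variable, either that variable or its complement. For a satisfiable constraint $F$, let $\rho(F)$ be the least number of nonempty regions in a model of $F$.

DEFINITION 1. *$N(d)$ is the least number such that every system of at most $d$ linear equations with coefficients in $\{0,1\}$ that is solvable over $\mathbb N$ has a solution over $\mathbb N$ with at most $N(d)$ nonzero entries.*

Equivalently, $N(d)$ is the largest size of a non-redundant integer cone generator in $\{0,1\}^d$, which is the definition in [12, 16].

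It is also the maximum of $\rho(F)$ over satisfiable CBAC constraints with at most $d$ conjuncts. In one direction, introduce an unknown for the size of each region. In the other, take a system with $t$ unknowns and any $p$ with $2^p>t$. Assign to the unknowns distinct regions of $p$ set variables, avoiding the region outside all the variables. Each equation then prescribes the size of a union of regions. We call the resulting constraint an *encoding* of the system.

FACT 1. *For $d\ge2$, $\ N(d)\le\frac d2\,(\log d+\log\log d+O(1))$.*

Fact 1 follows from the bound of Aliev, De Loera, Oertel and O'Neill [2]. The Appendix gives a short proof.

**Preliminaries.** We write $[a..b]$ for $\{a,\dots,b\}$ and $\mathbf 1_E$ for the indicator function of $E$. If $\mu$ is a function on a finite set, then $\mu(E)=\sum_{x\in E}\mu(x)$. Families of sets are indexed, so their members may be empty or repeated.

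## 3. A Lower Bound for CBAC Constraints

We start from Lindström's coin-weighing construction [13]. Linear combinations of its rows give a triangular system whose diagonal blocks are equations of the form
$$y_0+2y_1+\dots+2^hy_h=2^{h+1}-1.$$
Such an equation has one solution over $\{0,1\}$, but in general many over $\mathbb N$, including a solution with a single nonzero entry. We cannot afford to constrain each unknown separately. However, the all-ones solution is the only one that minimizes $\sum_e y_e$. One additional equation can therefore force it in many blocks at once.

### 3.1 The Basic Family

Fix an integer $q\ge2$ with $r$ binary digits. Identify each integer in $[1..q]$ with the set of positions of its binary ones, and let $I$ be the resulting family of $q$ sets. Every nonempty subset of a member of $I$ belongs to $I$. Put
$$X=\{(S,j)\mid S\in I,\ 0\le j<|S|\},\qquad \beta(q)=|X|=\sum_{S\in I}|S|.$$
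For $0\le i<r$, the number of integers in $[0..q]$ whose digit $i$ is one lies between $(q+1)/2-2^{i-1}$ and $(q+1)/2$. Summing over $i$ gives
$$\beta(q)=\tfrac12q\log q\pm O(q).\tag{1}$$

For $x=(S,j)$, let $Y_x$ consist of the $j+1$ smallest elements of $S$, and let $Z_x=S\setminus Y_x$. For $T,S\in I$ define
$$F_T=\{x\in X\mid |T\cap Y_x|\text{ is odd and }T\cap Z_x=\emptyset\},$$
$$\varphi_S=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}\,\mathbf 1_{F_T}.$$

LEMMA 1 (Triangularity, after [13]). *If $S\not\subseteq S'$ then $\varphi_S(S',j)=0$. Moreover, $\varphi_S(S,j)=2^j$.*

***Proof.*** We may include $T=\emptyset$ in the sum, because the definition would give $F_\emptyset=\emptyset$. Suppose $i\in S\setminus S'$. Adding $i$ to $T$ or removing it changes the sign of the term, and does not change whether $(S',j)\in F_T$. The terms therefore cancel in pairs.

For $x=(S,j)$, the subsets $T\subseteq S$ with $x\in F_T$ are the odd subsets of $Y_x$. There are $2^j$ of them, and each has sign $+1$. ∎

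### 3.2 A System with One Solution

Later sections need products of this family, so we work in $X^k$ for an arbitrary $k\ge1$.

A *profile* is a tuple $\mathbf S=(S_1,\dots,S_k)\in I^k$. Its *level* is $\mathbf s=(|S_1|,\dots,|S_k|)$. The *height* of the level, and of the profile, is $h(\mathbf s)=\sum_i(s_i-1)$.

For each level $\mathbf s$ and each $e\in[0..h(\mathbf s)]$, fix one vector $(j_1,\dots,j_k)$ with $0\le j_i<s_i$ and $\sum_i j_i=e$. For every profile $\mathbf S$ of that level, use this vector to define
$$x(\mathbf S,e)=((S_1,j_1),\dots,(S_k,j_k)).$$
Let $W_k\subseteq X^k$ be the set of all these points. Each point inherits the level and height of its profile. We have $W_1=X$ and, by (1),
$$|W_k|=kq^{k-1}\beta(q)-(k-1)q^k=\tfrac k2\,q^k\log q\pm O(kq^k).\tag{2}$$

LEMMA 2 (Uniqueness). *Let $\mu:X^k\to\mathbb N$ vanish outside $W_k$, and suppose that*

1. *$\mu(B)=|B\cap W_k|$ for every $B=F_{T_1}\times\dots\times F_{T_k}$ with $T_1,\dots,T_k\in I$;*
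2. *for each level, the sum of $\mu$ over the points of $W_k$ of that level equals the number of those points.*

*Then $\mu=\mathbf 1_{W_k}$.*

***Proof.*** For a profile $\mathbf S$, put $\varphi_{\mathbf S}(x_1,\dots,x_k)=\prod_i\varphi_{S_i}(x_i)$. This is a linear combination of the indicators of the sets in condition 1, so
$$\sum_{x\in W_k}(\mu(x)-1)\,\varphi_{\mathbf S}(x)=0.\tag{3}$$

We use downward induction on height. Consider a level $\mathbf s$ of height $h$, and assume that $\mu=1$ at all points of $W_k$ of greater height. Let $\mathbf S$ have level $\mathbf s$. By Lemma 1, $\varphi_{\mathbf S}(x)\ne0$ only if the profile of $x$ contains $\mathbf S$ componentwise. Such a profile either equals $\mathbf S$ or has greater height. Hence (3) reduces to
$$\sum_{e=0}^h2^e\mu(x(\mathbf S,e))=2^{h+1}-1.$$

Any representation of $2^{h+1}-1$ as a sum of powers of two has at least $h+1$ terms, with equality only for the binary expansion. Indeed, merging two equal terms shortens a representation, and repeated merging ends at the binary expansion. Thus
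$$\sum_{e=0}^h\mu(x(\mathbf S,e))\ge h+1,$$
with equality only if every summand is 1.

By condition 2, the sum of these inequalities over all profiles of level $\mathbf s$ is an equality. So each of them is an equality, which completes the induction. ∎

For example, let $q=3$ and $k=1$. Write $a,b,y_0,y_1$ for the values of $\mu$ at $(1,0),(2,0),(3,0),(3,1)$. Condition 1 reads
$$a+y_0+y_1=3,\qquad b+y_1=2,\qquad a+b=2.$$
It implies $y_0+2y_1=3$. Condition 2 supplies $y_0+y_1=2$, and so all four unknowns equal 1.

THEOREM 1. *If $q\geq 2$ has $r$ binary digits, then $N(q+r)\ge\beta(q)$. Consequently, as $d\to\infty$,*
$$\tfrac12d\log d-O(d)\ \le\ N(d)\ \le\ \tfrac12d\log d+O(d\log\log d).$$

***Proof.*** For $k=1$, the conditions of Lemma 2 are at most $q+r$ equations with coefficients in $\{0,1\}$, in $\beta(q)$ unknowns. Their only solution over $\mathbb N$ is the all-ones vector. Given a large $d$, take $q=d-\lfloor\log d\rfloor-1$ and apply (1). The upper bound is Fact 1. ∎

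REMARK 1 (Larger coefficients). Suppose that coefficients in $[0..\Delta]$ are allowed, where $\Delta\ge1$. For each $S\in I$, add columns $(S,e)$ for $|S|\le e<|S|+\lfloor\log\Delta\rfloor$. Obtain them from column $(S,|S|-1)$ by multiplying its entries in the rows $F_T$ by $2^{e-|S|+1}$ and keeping its entries in the level rows.

The proof of Lemma 2, with induction on $|S|$, again forces every unknown to equal 1. There are $(1-o(1))\,d\log(\sqrt d\,\Delta)$ unknowns as $d\to\infty$, uniformly in $\Delta$. This matches the leading term of the upper bounds in [1, 2, 3].

### 3.3 A Version with Inequalities

We now enlarge the family slightly, so that lower bounds on cardinalities are enough to determine $\mu$. Let $\deg(x)$ be the number of $T\in I$ with $x\in F_T$, and define
$$L_{s,j}=\{(S,j)\in X\mid |S|=s\}\qquad(0\le j<s\le r),$$
$$G_i=\{x\in X\mid\text{binary digit }i\text{ of }q-\deg(x)\text{ is one}\}\qquad(0\le i<r).$$
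Let $\mathcal E$ be the family of all $F_T$, $L_{s,j}$ and $G_i$. It has
$$m=q+O(\log^2q)$$
members. A *box* is a product of $k$ members of $\mathcal E$.

LEMMA 3 (Boxes). *Let $\mu:X^k\to\mathbb N$ satisfy $\mu(X^k)=|W_k|$, and $\mu(B)\ge|B\cap W_k|$ for every box $B$. Then $\mu=\mathbf 1_{W_k}$.*

***Proof.*** The sets $L_{s,j}$ partition $X$, so
$$\sum_T\mathbf 1_{F_T}+\sum_i2^i\,\mathbf 1_{G_i}+\sum_{s,j}\mathbf 1_{L_{s,j}}=q+1$$
at every point of $X$. Multiplying $k$ such identities gives $\sum_Bc_B\mathbf 1_B=(q+1)^k$, with $c_B>0$ for every box $B$. Therefore
$$\sum_Bc_B\,\bigl(\mu(B)-|B\cap W_k|\bigr)=(q+1)^k\bigl(\mu(X^k)-|W_k|\bigr)=0.$$
All terms are nonnegative, so $\mu(B)=|B\cap W_k|$ for every box.

The boxes formed from the sets $L_{s,j}$ partition $X^k$. Each of them is contained in $W_k$ or disjoint from it, because the vector $(j_1,\dots,j_k)$ in the definition of $W_k$ depends only on the level and on $e$. Hence $\mu$ vanishes outside $W_k$. Summing over these boxes within one level gives condition 2 of Lemma 2, and that lemma applies. ∎

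## 4. Constraints of Bounded Width

DEFINITION 2. *A CBAC constraint has* width at most $w$ *if there is a tree whose nodes carry sets of variables, called bags, such that:*

- *each bag has at most $w$ variables;*
- *the nodes whose bags contain a given variable form a connected subtree;*
- *the variables of each conjunct lie together in some bag.*

*Let $N(d,w)$ be the maximum of $\rho(F)$ over satisfiable constraints with at most $d$ conjuncts and width at most $w$.*

A bag has up to $2^w$ regions, but the number of regions needed per conjunct grows only linearly with $w$. To show this, we cut the tree into large pieces, so that recording all regions at the cuts costs little. We then find a sparse model for each piece and glue the models together.

LEMMA 4 (Gluing). *Suppose that interpretations of variable sets $V$ and $V'$ have $t$ and $t'$ nonempty regions, and give the same size to each region of $V\cap V'$. After renaming elements, they are restrictions of one interpretation of $V\cup V'$ with at most $t+t'$ nonempty regions.*

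***Proof.*** Consider a region of $V\cap V'$. (If this set of variables is empty, its only region is the universe.) In each interpretation, list the elements of that region so that the elements of each finer region are consecutive. Identify the two lists in order. The common refinement of two partitions into $a$ and $a'$ intervals has at most $a+a'$ parts. Now sum over the regions of $V\cap V'$. ∎

THEOREM 2. *Let $\ell=\min(w,\lfloor\log d\rfloor)\ge2$. Then, with an absolute implied constant,*
$$N(d,w)=\tfrac12d\ell\pm O(d\log\ell).$$

***Proof.*** **Upper bound.** Put $D=w2^w$. If $d<2D$ then $\log d\le\ell+O(\log\ell)$, and Fact 1 suffices. So assume $d\ge2D$, in which case $\ell=w$.

Repeat conjuncts until there are exactly $d$. By duplicating bags, we may assume that the tree is rooted, that each node has at most two children, and that each conjunct is assigned to a node of its own whose bag contains its variables.

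Visit the non-root nodes from the leaves upward. At a node $v$, consider the part of its subtree that is still connected to $v$. Cut the edge above $v$ if this part has at least $D$ conjuncts, or at least two cut edges immediately below it.

A part that is not cut off has fewer than $D$ conjuncts and at most one cut edge immediately below it. So every resulting piece has fewer than $2D$ conjuncts and touches at most three cut edges. Since $d\ge2D$, there are at least two pieces.

The pieces form a rooted tree in which every non-root piece has at least $D$ conjuncts or has two children. At most $d/D$ pieces are of the first kind, and they include all the leaves. There are fewer pieces with two children than leaves. Hence there are at most $2d/D+1\le3d/D$ pieces.

Fix a model of the whole constraint. The *separator* of a cut edge is the intersection of its two bags. For piece $i$, form a constraint consisting of:

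- the conjuncts assigned to the piece;
- for each cut edge that it touches, conjuncts that give each region of the separator its size in the fixed model.

This constraint is satisfiable. Its number of conjuncts $d_i$ satisfies
$$d_i\le2D+3\cdot2^w\le5D,\qquad\sum_id_i\le d+3\cdot2^w\cdot\frac{3d}D=d\Bigl(1+\frac9w\Bigr).$$
By Fact 1, it has a model, over the variables in the bags of the piece, with at most $\frac12d_i\,(w+O(\log w))$ nonempty regions.

Glue these models by Lemma 4, adding each piece after its parent. By the connectivity condition, the variables that a piece shares with earlier pieces are exactly those of the separator above it. The piece and its parent agree on the region sizes of that separator, so the lemma applies. The result satisfies all the original conjuncts, and its number of nonempty regions is at most
$$\tfrac12d\,(1+9/w)\,(w+O(\log w))=\tfrac12dw+O(d\log w).$$

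**Lower bound.** For bounded $\ell$ the error term absorbs the claim, so assume that $\ell$ is large. Take $q=\lfloor2^\ell/(8\ell)\rfloor$. Then $r\le\ell$ and $\beta(q)\le qr<2^{\ell-2}$. The system of Theorem 1 therefore has an encoding with $\ell-2$ variables.

Take $g=\lfloor d/(q+r+1)\rfloor$ copies of this encoding on disjoint sets of variables. Let $u_i$ be the union of the variables of copy $i$. Introduce variables $v_0,\dots,v_g$, and for each $i\in[1..g]$ add the conjunct
$$\bigl|(v_{i-1}\cap u_i)\ \cup\ \bigl((v_{i-1}\cup u_i)\cap v_i^c\bigr)\bigr|=0.$$
There are at most $d$ conjuncts. The path whose $i$th bag consists of $v_{i-1}$, $v_i$ and the variables of copy $i$ shows that the width is at most $\ell\le w$.

The constraint is satisfiable: take disjoint models of the copies and let $v_i=u_1\cup\dots\cup u_i$. In every model, the added conjuncts make the $u_i$ pairwise disjoint, and each $u_i$ contains at least $\beta(q)$ nonempty regions. Since $d\ge2^\ell$, we have $g\ge(1-O(1/\ell))\,d/q$. By (1),
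$$g\,\beta(q)\ge\tfrac12d\,(\ell-\log\ell-O(1)).\qquad∎$$

## 5. Constraints on Intersections

The encoding of Section 2 uses long set expressions. This section shows that short intersections are enough to attain the same constant.

DEFINITION 3. *A* $k$-pattern *on $s_1,\dots,s_n$ is a CBAC constraint that prescribes $|\bigcap_{i\in J}s_i|$ for every $J\subseteq[1..n]$ with $1\le|J|\le k$, and has no other conjuncts.*

LEMMA 5. *Let $k\ge2$. If a statement of one of the following forms holds in one model of a $k$-pattern, then it holds in all of its models:*
$$s_i\cap s_j=\emptyset,\qquad s_h=s_i\cap s_j,\qquad\sum_i\lambda_i\mathbf 1_{s_i}=0\quad(\lambda_i\in\mathbb R).$$

***Proof.*** These statements are equivalent, respectively, to
$$|s_i\cap s_j|=0,\qquad |s_h|=|s_h\cap s_i|=|s_h\cap s_j|=|s_i\cap s_j|,\qquad\sum_{i,j}\lambda_i\lambda_j|s_i\cap s_j|=0.$$
The last sum is the squared Euclidean norm of $\sum_i\lambda_i\mathbf 1_{s_i}$. The pattern prescribes all of these quantities. ∎

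THEOREM 3. *Fix $k\ge2$ and let $d=\sum_{i=1}^k\binom ni$. As $n\to\infty$, the maximum of $\rho(F)$ over satisfiable $k$-patterns on $n$ sets is*
$$\bigl(\tfrac12+o(1)\bigr)\,d\log d=(1+o(1))\,\frac{n^k\log n}{2\,(k-1)!}.$$

***Proof.*** The upper bound is Fact 1. For the lower bound we divide the sets into $g$ groups, and let every $k$ groups carry their own copy of $W_{2k}$. Put
$$g=\lfloor\log n\rfloor,\qquad q=\bigl\lfloor\sqrt{n/(g+1)}\bigr\rfloor.$$

**The intended model.** Its elements are the pairs $(K,z)$, where $K$ is a $k$-element subset of $[1..g]$ and $z\in W_{2k}$. Index the $2k$ coordinates of $z$, in lexicographic order, as $z_{a,i}$ with $a\in K$ and $i\in\{1,2\}$. For $a\in[1..g]$, $i\in\{1,2\}$, $x\in X$ and $E,E'\in\mathcal E$, define
$$\begin{aligned}
u_K&=\{K\}\times W_{2k},\\
p_{a,i,x}&=\{(K,z)\mid a\in K,\ z_{a,i}=x\},\\
f_{a,i,E}&=\{(K,z)\mid a\in K,\ z_{a,i}\in E\},\\
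t_{a,E,E'}&=f_{a,1,E}\cap f_{a,2,E'}.
\end{aligned}$$
The number of these sets is
$$\binom gk+g\,(2|X|+2m+m^2)=gq^2+O(\sqrt n\log^3n).$$
This is at most $n$ for large $n$, because $gq^2\le n-n/(g+1)$. Add empty sets to reach $n$, and let $F$ be the $k$-pattern of the resulting family.

**An arbitrary model.** By Lemma 5, in every model of $F$ the sets $u_K$ are pairwise disjoint, and
$$\sum_{x\in X}\mathbf 1_{p_{a,i,x}}=\sum_{K\ni a}\mathbf 1_{u_K},\qquad\mathbf 1_{f_{a,i,E}}=\sum_{x\in E}\mathbf 1_{p_{a,i,x}},\qquad t_{a,E,E'}=f_{a,1,E}\cap f_{a,2,E'}.$$
Thus an element of $u_K$ lies in exactly one set $p_{a,i,x}$ for each $a\in K$ and each $i$. These values of $x$ give it an *address* in $X^{2k}$. Let $\mu_K$ count the elements of $u_K$ at each address. Then $\mu_K(X^{2k})=|u_K|=|W_{2k}|$.

Consider a box $B=\prod_{a\in K}(E_a\times E'_a)$ and the set $\bigcap_{a\in K}t_{a,E_a,E'_a}$. By the identities above, an element of this set lies in some $u_{K'}$ with $K\subseteq K'$, and hence in $u_K$. So the set consists exactly of the elements of $u_K$ whose address is in $B$. The pattern prescribes its size, which gives $\mu_K(B)=|B\cap W_{2k}|$.

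By Lemma 3, $\mu_K=\mathbf 1_{W_{2k}}$. Elements that differ in $K$ or in their address lie in different regions. By (2), and since $gq^2=(1-o(1))\,n$,
$$\rho(F)\ge\binom gk|W_{2k}|=(1-o(1))\,\frac{(gq^2)^k}{k!}\,k\log q=(1-o(1))\,\frac{n^k\log n}{2\,(k-1)!}.\qquad∎$$

## 6. I-Trees and Their Extensions

We recall the diagrams of [14]. An *i-diagram* is an acyclic graph whose nodes denote sets. The nodes partition the set names, and names at the same node denote the same set. We omit the special node for the empty set. Each node $S$ carries the following constraints:

- a lower and an upper bound on its cardinality;
- *sons*, which are subsets of $S$;
- *split views*, which are collections of pairwise disjoint sons, with every son in some split view;
- *complete views*, which are collections of sons whose union is $S$;
- marks $+P$ or $-P$, which say that all elements of $S$ satisfy, or all violate, the unary predicate $P$.

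As in [14], diagrams are *simple*: views are nonempty, and no view of a node properly contains another view of that node of the same kind. Below, a node counts as its own ancestor and descendant.

DEFINITION 4 (i-trees [14]). *An* i-tree *is an i-diagram with three properties.*

1. **Tree shape.** *The graph is a rooted tree.*
2. **Independent views.** *Two distinct views of a node are disjoint, unless one is a split view contained in the other, which is a complete view.*
3. **Independent signatures.** *If distinct nodes carry $+P$ and $-P$, then either they descend from distinct members of one split view, or they have a common ancestor that carries, with some sign, every predicate that occurs at both.*

For a satisfiable diagram, or conjunction of diagrams, $\rho$ denotes the least number of nonempty regions of the named sets in a model. Predicates are not used to subdivide regions.

### 6.1 Models of a Single I-Tree

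LEMMA 6 (Interval Models). *A satisfiable i-tree with $n$ nodes has $\rho\le n$.*

***Proof.*** Fix a model. We build another in which each node is a half-open interval of integers, of the same size as before. The root is any interval of the right size, and we take it as the universe.

Suppose that $S$ has received the interval $[a,b)$. By simplicity and independence, its split views partition its sons, and its complete views are pairwise disjoint unions of split views. For a split view $Q$, let $t_Q$ be the total size of its members. The original model shows that $t_Q\le b-a$, and that the numbers $t_Q$ within a complete view add up to at least $b-a$.

Treat each complete view separately. Start with $y=a$ and process its split views $Q$ in turn.

- If $y+t_Q\le b$, place the members of $Q$ consecutively starting at $y$, and increase $y$ by $t_Q$.
- Otherwise, place them consecutively ending at $b$, and set $y=b$.

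The intervals placed so far always cover $[a,y)$, and at the end $y=b$. Place the members of each remaining split view consecutively starting at $a$. All subset, view and cardinality constraints are then satisfied.

Each run of consecutive intervals starts or ends at an endpoint that is already in use. So each son adds at most one endpoint. There are at most $n+1$ endpoints in all, and hence at most $n$ nonempty regions.

Finally, interpret each predicate $P$ as the union of the nodes marked $+P$. Suppose that two nonempty nodes are marked $+P$ and $-P$. They are also nonempty in the original model. So they are distinct, and no common ancestor carries either mark. By independence of signatures they descend from distinct members of a split view, so their intervals are disjoint. All marks are therefore satisfied. ∎

### 6.2 A Sparse Disjointness Graph

We next enforce the hypotheses of Lemma 3 using only sizes and disjointness. Let $W=W_4$. We define a graph $H$ in which each vertex has an *intended set* of points $z=(z_1,\dots,z_4)\in W$.

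| Vertices | Intended set |
|---|---|
| $p_{i,x}$, for $i\in[1..4]$ and $x\in X$ | points with $z_i=x$ |
| $a_{E,E'}$, for $E,E'\in\mathcal E$ | points with $z_1\in E$ and $z_2\in E'$ |
| $b_{E,E'}$, for $E,E'\in\mathcal E$ | points with $z_3\in E$ and $z_4\in E'$ |
| $\bar a$ and $\bar b$, for each $a$-vertex and each $b$-vertex | the complement in $W$ |
| $t_{a,b}$, for each pair of an $a$-vertex and a $b$-vertex | the intersection of their intended sets |

The *weight* of a vertex is the size of its intended set. The edges join:

1. $p_{i,x}$ to $p_{i,y}$, for $x\ne y$;
2. $a_{E,E'}$ to $p_{1,x}$ for $x\notin E$ and to $p_{2,x}$ for $x\notin E'$, and likewise $b_{E,E'}$ with coordinates 3 and 4;
3. each $a$ to $\bar a$, and each $b$ to $\bar b$;
4. $t_{a,b}$ to $\bar a$ and to $\bar b$.

Adjacent vertices have disjoint intended sets. The *core* consists of the vertices other than the $t_{a,b}$, together with the edges of types 1 to 3. Every core vertex lies on a core edge. There are $m^4$ vertices $t_{a,b}$, whereas the core has only $O(|X|^2+m^2|X|)=O(q^3\log q)$ vertices and edges.

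LEMMA 7. *Let $|U|=|W|$, and assign to each vertex of $H$ a subset of $U$ whose size is the weight of the vertex. Suppose that the two sets on each core edge are disjoint. Suppose also that the two sets on each edge of type 4 are disjoint, or that $t_{a,b}\subseteq a\cap b$ for all $a,b$. Then no two elements of $U$ lie in the same region.*

***Proof.*** For each $i$, the sets $p_{i,x}$ are pairwise disjoint and their sizes add up to $|U|$. They therefore partition $U$, and each element of $U$ has an address in $X^4$. Let $\mu$ count the elements at each address.

In the same way, $a$ and $\bar a$ partition $U$, as do $b$ and $\bar b$. So under either hypothesis we have $t_{a,b}\subseteq a\cap b$.

Let $B=E_1\times E_2\times E_3\times E_4$ be a box, and take $a=a_{E_1,E_2}$ and $b=b_{E_3,E_4}$. By the edges of type 2, every element of $a\cap b$ has its address in $B$. Hence
$$\mu(B)\ge|t_{a,b}|=|B\cap W|.$$
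Lemma 3 gives $\mu=\mathbf 1_W$, so the addresses are distinct. ∎

### 6.3 Extensions of I-Trees

THEOREM 4. *The maximum of $\rho$ over satisfiable i-trees on at most $n$ set names is $n$. For each of the following classes, the maximum of $\rho$ over satisfiable instances on at most $n$ set names lies between $\frac12n\log n-O(n)$ and $N(n)$, and so equals $(\frac12+o(1))\,n\log n$:*

- *(a) tree-shaped diagrams with independent signatures;*
- *(b) tree-shaped diagrams with independent views;*
- *(c) diagrams with independent views and independent signatures;*
- *(d) conjunctions of two i-trees over the same names.*

*In case (d) the lower bound holds for trees of height two with exact cardinalities, no complete views and no predicates.*

***Proof.*** Lemma 6 gives the upper bound for i-trees. A chain of sets of sizes $1,\dots,n$ attains it.

For the upper bound in (a) to (d), fix a model. Introduce an unknown multiplicity for each of its elements, and require that each named set keep its size. These are at most $n$ equations with coefficients in $\{0,1\}$, so they have a solution with at most $N(n)$ nonzero entries. Replace each element by that number of copies, with the same memberships and predicates. The result is a model, because every constraint other than a cardinality bound is a condition on individual elements.

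For the lower bounds, each diagram has a root $U$ of size $|W|$, and a node for each vertex of $H$ whose size is fixed to the weight of that vertex. There are no complete views. A son that is not explicitly placed in a split view forms a singleton view.

**(a)** Make all vertices sons of $U$, and let the edges of $H$ be the split views. There are no predicates.

**(b)** Make all vertices sons of $U$. For each edge $e$ introduce a predicate $P_e$, and mark one endpoint $+P_e$ and the other $-P_e$.

**(c)** For each core edge $\{v,v'\}$, give $U$ a new son with bounds $[0..|W|]$, sons $v$ and $v'$, and split view $\{v,v'\}$. Make each $t_{a,b}$ a son of both $a$ and $b$. The views of each node are pairwise disjoint, and there are no predicates.

**(d)** For each core edge $e$ and each endpoint $v$ of $e$, introduce a name $v_e$ of the same size as $v$. In both trees the core vertices are sons of $U$.

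- In the first tree, $v_e$ is a son of $v$, and $t_{a,b}$ is a son of $a$.
- In the second tree, $v_e$ is a son of $U$, and $t_{a,b}$ is a son of $b$. For each core edge $e=\{v,v'\}$, the pair $\{v_e,v'_e\}$ is a split view.

These pairs are disjoint from one another, so both diagrams are i-trees. The first tree forces $v_e=v$, since the sizes agree. The second then forces disjointness along all core edges. Together they give $t_{a,b}\subseteq a\cap b$.

In every case the intended sets extend to a model. In (b), let $P_e$ be its positive endpoint. In (c), let the new nodes equal $U$. In (d), let $v_e=v$. In every case Lemma 7 shows that $\rho\ge|W|$.

Each construction uses $m^4+O(q^3\log q)=q^4+O(q^3\log^2q)$ names. Choose the largest $q$ for which this number is at most $n$. Then $n=q^4+O(q^3\log^2q)$, and (2) gives
$$|W|\ge2q^4\log q-O(q^4)\ge\tfrac12n\log n-O(n).\qquad∎$$

REMARK 2 (Short formulas). The graph $H$ has $O(n)$ edges. Prescribe the size of the universe and of each vertex, and express all the disjointness conditions by the single conjunct $|\bigcup_{\{v,v'\}}(v\cap v')|=0$, where the union ranges over the edges. This shows that $\frac12d\log d-O(d)$ regions are needed even by constraints with $O(d)$ symbols, counting each variable or constant as one symbol, and with constants of value $O(d\log d)$.

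REMARK 3 (Weighted coloring). A weighted coloring gives each vertex as many colors as its weight, with disjoint sets of colors on adjacent vertices. The minimum number of colors for $H$ is $|W|$, because the edges of type 1 form cliques of that total weight. By Lemma 7, every optimal coloring of $H$ has at least $\frac12n\log n-O(n)$ distinct color classes. Conversely, every weighted graph on $n$ vertices has an optimal coloring with at most $N(n+1)$ distinct classes: use one equation per vertex and one for the number of colors.

## 7. Related Work

***Sets with cardinalities.*** CBAC constraints and i-trees come from [14], and the tractable class is developed further in [15]. Encodings (a) to (c) in Theorem 4 adapt the encodings of graph edges in the NP-hardness proof of [14]. Lemma 6 refines the model construction of that paper.

Sparse-model bounds for counting logics are due to Kuncak and Rinard [12] and to Pratt-Hartmann [17]. Both papers give examples that need more than $d$ regions. The values $N(4)=5$, $N(5)=7$ and $N(6)=9$ are from [16]. Our construction does not improve the bounds given there for small $d$.

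Suter, Steiger and Kuncak [18] decompose constraints and combine models that agree on the regions of shared variables. Lemma 4 is that familiar step with a count of regions added. Intersection patterns were studied by Chvátal [7], among others.

***Supports of integer programs.*** The upper bound of Eisenbrand and Shmonin [8] was sharpened in [1, 2, 3]. Lower bounds of about $d\log\Delta$ for optimal solutions appear in [3, 4]. They use the minimality of binary expansions, as Lemma 2 does, but are only linear when $\Delta=1$.

The closest lower bound is that of Berndt, Mnich and Stamm [5]. They connect supports with distinct subset sums and obtain $\Omega(d\log(\sqrt d\,\Delta))$ for integer programs. Our comparison is with this asymptotic form of their result. Theorem 1 gives the leading constant, for systems with coefficients in $\{0,1\}$ and no objective function.

***Coin weighing.*** Erdős and Rényi [9] proved the counting bound behind Fact 1. Lindström [13] and Cantor and Mills [6] matched it for unknowns in $\{0,1\}$.

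Grebinski and Kucherov [10] obtained matrices that distinguish all nonnegative integer vectors of bounded sum. Knop, Pilipczuk and Wrochna [11] used these matrices to compress integer programs. Together with one equation for the sum, they already imply $N(d)=\Omega(d\log d)$, so we do not claim the order of growth as new.

That method cannot give the sharp constant. There are $2^{2t-o(t)}$ vectors in $\mathbb N^t$ of sum $t$, and a sum of some of the coordinates of a uniformly random one has variance $O(t)$. By the entropy argument of the Appendix, distinguishing all of them requires $t\le(\frac14+o(1))\,d\log d$. Lemma 2 reaches $\frac12$ because it distinguishes only one vector from the others.

## 8. Conclusions

The leading term of the known sparse-model bound for cardinality constraints cannot be improved. This remains true for short formulas, for tables of pairwise intersection sizes, and for conjunctions of two i-trees. A single i-tree needs at most one region per set, and small width replaces the factor $\log d$ by the bag size.

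We have not determined the second-order term. The difference $N(d)-\frac12d\log d$ lies between $-O(d)$ and $\frac12d\log\log d+O(d)$.

## A. Proof of the Known Upper Bound

**Fact 1.** *For $d\ge2$, $\ N(d)\le\frac d2\,(\log d+\log\log d+O(1))$.*

*Proof.* We combine the exchange argument of [8] with the counting argument of [9].

Take a solution with the least number $t$ of nonzero entries, and assume $t\ge1$. The corresponding columns have distinct subset sums. Otherwise there are disjoint sets $J,J'$ of these columns with equal sums and $J\ne\emptyset$. Subtracting the least entry on $J$ from all entries on $J$, and adding it to all entries on $J'$, would give a solution of smaller support.

The sum of a uniformly random subset of the columns therefore has entropy $t$. Each of its at most $d$ coordinates is an integer random variable of variance at most $t/4$. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log\bigl(2\pi e(\sigma^2+\frac1{12})\bigr)$. This standard bound follows by adding an independent uniform variable on $[0,1)$ and comparing with a Gaussian. By subadditivity of entropy,
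$$t\le\tfrac d2\log(6t).$$
This implies $t=O(d^2)$. Substituting once gives $t=O(d\log d)$, and substituting again gives the claim. ∎
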